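# When Can a k-fold Synthetic Control Overfit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-fold synthetic control of Lim (2024) fits its weights to $k$ averages of $\Delta$ pre-treatment periods each, and then calibrates a permutation test on those same periods. We ask how many control units this reuse of the data can tolerate, and show that there is no limit. For i.i.d. periods with exponential tails and bounded densities, the size of the test is within $O((\log k/\Delta)^{1/4})$ of its nominal level, uniformly over the number of controls, their cross-sectional dependence, and all convex penalties and constraints. The weights need not be sparse, bounded, stable or convergent. The rate is attained by ridge-penalized simplex weights. We also find the exact rate under $r$ moments. With $T_0$ pre-treatment periods, the test is uniformly valid if and only if $\Delta/\log T_0\to\infty$ in the first case and $\Delta/T_0^{1/r}\to\infty$ in the second. The upper bounds extend to moving-average panels when the folds are separated by short gaps.

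**Keywords:** Synthetic Control, Conformal Inference, Temporal Aggregation, Overfitting

**JEL Classification:** C12, C21, C23

## 1 Introduction

A synthetic control (Abadie, Diamond, and Hainmueller, 2010) is usually judged by comparing its post-treatment residuals with its pre-treatment residuals. When there are many controls, the latter are too small, because the weights were chosen to make them small. Chernozhukov, Wüthrich, and Zhu (2021) document substantial size distortions when their permutation test is run with weights fitted to the pre-treatment periods alone.

Lim (2024) runs the test in this way, but fits the weights to $k$ fold averages. The procedure is called cross-fitting, although no fold is held out. Its analysis fixes the number of controls $J$ and relies on convergence of the weights, so overfitting does not arise there. We ask whether the averaging does the work of a sample split. That is, does the test keep its size however many controls are offered and however lightly the weights are penalized?

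Existing guarantees do not answer this question. Chernozhukov et al. (2021) require a consistent estimator, a stable estimator, or exchangeable residuals obtained by refitting under the null. Liang and Barber (2025) obtain coverage conditional on the training data from a stability assumption. Chernozhukov, Wüthrich, and Zhu (2022), Spruk (2026), and Jiang, Barber, Pananjady, and Xie (2026) hold periods out of the fit. Time averaging is also used by Amjad, Shah, and Shen (2018) and Sun, Ben-Michael, and Feller (2024), in order to reduce noise. The bias bounds of the latter are for $\ell_1$-bounded weights and grow with $\log J$.

Our first contribution is a finite-sample bound on the size error in which neither $J$, the penalty nor the weight set appears. The bound is governed by how large the biggest of $k$ fold means can be for one *fixed* weight vector.

Our second contribution is a matching lower bound, which determines how long the folds must be. Table 1 summarizes the two results.

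| Tails of the standardized residuals | Worst-case size error (capped at 1) | Uniform validity |
|---|---|---|
| Two moments | $\lesssim (k/\Delta)^{1/4}$ | if $k=o(\sqrt{T_0})$ |
| $r>2$ moments | $\asymp(\log k/\Delta)^{1/4}+(T_0^{1/r}/\Delta)^{1/2}$ | iff $\Delta/T_0^{1/r}\to\infty$ |
| Exponential | $\asymp(\log k/\Delta)^{1/4}$ | iff $\Delta/\log T_0\to\infty$ |

Table 1: Worst case over all $J$ and all convex penalties and constraints, for i.i.d. periods and one post-treatment period.

Our third contribution is the main tool, a one-sided contraction inequality (Lemma A.1). Its proof replaces one summand at a time, as in Ledoux and Talagrand (1991, Theorem 4.12) and Maurer (2016), but it does not symmetrize. This matters because the optimality of the weights bounds the relevant empirical process on one side only.

**Notations:** We write $x_\pm:=\max(\pm x,0)$, and $\|\cdot\|$ for the Euclidean norm. The relation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the level $\theta$, the number of post-treatment periods $T_1$, and the constants $\Psi,D,K,r$ of the assumptions in force. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

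**Structure of Paper:** Section 2 describes the model and the test. Section 3 states the results. All proofs are in the Appendix.

## 2 Model and Test Statistics

### 2.1 Model and Motivation

Units $j=0,\dots,J+1$ are observed for $T=T_0+T_1$ periods, and unit 0 is treated in the last $T_1$ of them. The null hypothesis specifies the treatment effects. We assume throughout that it is true and that these effects have been subtracted. As in Lim (2024), we difference against the last unit, $Y_{jt}:=y_{jt}-y_{J+1,t}$, which removes any common time effect. Write $Z_t:=(Y_{0t},\dots,Y_{Jt})'$.

**Assumption 1** (Sampling structure)**.** *The mean of $Z_t$ is constant, and for some $m\ge0$ and $L\ge1$,*
$$Z_t-\mathbb EZ_t=\sum_{\ell=1}^L\sum_{h=0}^m\psi_{\ell h}\,\xi_{\ell,t-h},\qquad \sum_h\psi_{\ell h}=1,\qquad\sum_h|\psi_{\ell h}|\le\Psi .$$
*The $\psi_{\ell h}$ are scalars. The $\xi_{\ell t}$ are independent, centered, square-integrable vectors whose laws do not depend on $t$.*

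With $m=0$ and $L=1$, this is any i.i.d. sequence with finite variances. The assumption also covers the factor model in which every factor and every unit's error is an independent moving average with its own coefficients. The number of factors is unrestricted, and no pre-treatment fit is assumed.

For $W\in\mathbb R^J$, define the gap, its mean and its long-run variance by
$$e_t(W):=(1,-W')Z_t,\qquad\mu(W):=\mathbb Ee_t(W),\qquad\sigma^2(W):=\sum_\ell\operatorname{Var}\big((1,-W')\xi_{\ell t}\big).$$

For i.i.d. Gaussian data, fold means are independent of within-fold deviations, so averaging resembles a sample split. In general it does not: with many controls, the fold means can reveal much of the sample (Example 2).

Our explanation uses convexity instead. Informally, an estimator stops paying penalty to improve a fold once it can match that fold's mean. A set of weights rich enough to distort the residuals of a fold is also rich enough to match this one number, so the estimator never reaches such a set. The idea is a distribution-free relative of Gordon's (1988) link between the width of a set and the number of random linear equations that it can solve.

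### 2.2 Test Statistic

Let $k\ge2$ and $\Delta:=\lfloor T_0/k\rfloor-m\ge1$. Fold $s\in\{1,\dots,k\}$ consists of the periods $(s-1)(\Delta+m)+1,\dots,(s-1)(\Delta+m)+\Delta$. Each fold is thus followed by a gap of at least $m$ periods, and the $k$ folds and the post-treatment sample are mutually independent.

Let $\bar e^s(W)$ be the average of $e_t(W)$ over fold $s$, and let $\bar e(W):=k^{-1}\sum_s\bar e^s(W)$. The weights are
$$\widehat W\in\arg\min_{W\in\mathcal W}\Big\{\frac1k\sum_{s=1}^k\big(\bar e^s(W)-\bar e(W)\big)^2+f(W)\Big\}.\tag{2.1}$$

**Assumption 2** (Convexity)**.** *The set $\mathcal W\subseteq\mathbb R^J$ is closed and convex, and $f:\mathbb R^J\to\mathbb R$ is convex. Both are nonrandom. The minimum in (2.1) is attained, and $\widehat W$ is the minimizer of smallest norm.*

When $m=0$ and $T_0=k\Delta$, (2.1) is the demeaned block estimator of Lim (2024, eq. (2.7)), with a general weight set and with the tuning parameter absorbed into $f$. Simplex weights, ridge, the Lasso and unpenalized least squares are all allowed.

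Put $\widehat v_t:=e_t(\widehat W)-\bar e(\widehat W)$ and $\widehat S_t:=\sum_{p=0}^{T_1-1}|\widehat v_{t+p}|$, with time indices read modulo $T$. The moving-block $p$-value of Lim (2024, eq. (3.10)) is
$$\widehat p:=\frac1T\sum_{t=1}^T\mathbb 1\{\widehat S_t\ge\widehat S_{T_0+1}\}.\tag{2.2}$$

## 3 Main Results

Define the standardized fold means and test statistics of a fixed $W$ by
$$U_s(W):=\frac{\bar e^s(W)-\mu(W)}{\sigma(W)},\qquad S_t(W):=\sum_{p=0}^{T_1-1}\frac{|e_{t+p}(W)-\mu(W)|}{\sigma(W)}.$$

**Assumption 3** (Density)**.** *For every $W\in\mathcal W$, $\sigma(W)>0$ and $S_1(W)$ has a density bounded by $D$.*

This restricts one scalar variable at a time. For example, when $m=0$ and $T_1=1$, it holds with $D=1$ for every nondegenerate Gaussian law in every dimension.

### 3.1 Size with Any Number of Controls

Let $\mathcal F$ be the $\sigma$-field generated by the observations in the folds.

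**Theorem 1** (Dimension-free size bound)**.** *Suppose Assumptions 1–3 hold, and let $\omega\ge\Delta^{-1/2}$ satisfy*
$$k\,\mathbb P\big(|U_1(W)|\ge x\big)\le(\omega/x)^2\qquad\text{for all }W\in\mathcal W\text{ and }\omega\le x\le1.\tag{3.1}$$
*Then for every $\theta\in(0,1)$,*
$$\mathbb E\,\big|\mathbb P(\widehat p\le\theta\mid\mathcal F)-\theta\big|\lesssim\sqrt{(m+1)\,\omega}.\tag{3.2}$$

The same bound follows for $|\mathbb P(\widehat p\le\theta)-\theta|$. Since (3.2) is conditional on $\mathcal F$, the fold observations may also be used in any way to choose among finitely many penalties. The bound is then multiplied by the number of candidates.

Condition (3.1) concerns a scalar average with nonrandom weights, so classical inequalities verify it.

**Assumption 4** (Tails of order $r\in(2,\infty]$)**.** *For every $W\in\mathcal W$, the variable $X=(e_t(W)-\mu(W))/\sigma(W)$ satisfies $\mathbb E|X|^r\le K^r$ if $r<\infty$, and $\mathbb E\exp(|X|/K)\le2$ if $r=\infty$.*

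With the convention $T_0^{1/\infty}=1$, define
$$\omega_r:=\sqrt{\frac{\log k}{\Delta}}+\frac{T_0^{1/r}}{\Delta}.$$

**Corollary 3.1.** *Under Assumptions 1–3, the left side of (3.2) is $\lesssim(m+1)^{1/2}(k/\Delta)^{1/4}$. If Assumption 4 also holds, it is $\lesssim(m+1)^{5/4}\sqrt{\omega_r}$.*

**Example 1** (Autoregressive panels)**.** Let the factors and errors be $L$ independent stationary Gaussian AR(1) processes with coefficients $|\rho_\ell|\le\bar\rho<1$ and arbitrary loadings, and suppose $\sigma(W)>0$ on $\mathcal W$. Truncating their moving-average representations at lag $m$ gives a model satisfying Assumptions 1, 3 and 4, with $r=\infty$ and constants depending only on $\bar\rho$.

The truncation multiplies each spectral density by $1+O(\bar\rho^{\,m})$. By Pinsker's inequality, it changes the law of the sample by $O(\sqrt{LT}\bar\rho^{\,m})$ in total variation. Gaps of length $m=O(\log(LT))$ therefore give a size error of $O\big(\log^{5/4}(LT)\,(\log k/\Delta)^{1/4}\big)$. □

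### 3.2 Sharpness

**Theorem 2** (Lower bound)**.** *Let $m=0$, $T_1=1$, $\theta\in(0,1)$ and $r\in(2,\infty]$. There are positive constants $D,K,c,T_*$, depending only on $(\theta,r)$, with the following property. Whenever $k\ge2$ and $T_0=k\Delta\ge T_*$, there exist $J$ and an i.i.d. law satisfying Assumptions 3 and 4 on $\mathcal W=\{W\ge0:\sum_jW_j\le1\}$ such that*
$$\mathbb P(\widehat p\le\theta)\ge\theta+c\min\{1,\sqrt{\omega_r}\}$$
*for $f(W)=\Lambda\|W\|^2$ and all sufficiently small $\Lambda\ge0$.*

This $\mathcal W$ is the usual simplex for the $J+1$ undifferenced controls. The construction shows where the square root comes from. To move a fold mean by $\omega_r$, the estimator moves a fraction $\sqrt{\omega_r}$ of the residuals by $\sqrt{\omega_r}$ each, and these are the residuals just above the critical value.

**Corollary 3.2.** *In the setting of Theorem 2, the supremum of $|\mathbb P(\widehat p\le\theta)-\theta|$ over all $J$, laws, weight sets and penalties satisfying Assumptions 1–4 is $\asymp\min\{1,\sqrt{\omega_r}\}$. As $T_0\to\infty$, it vanishes if and only if $\Delta/T_0^{1/r}\to\infty$ when $r<\infty$, and if and only if $\Delta/\log T_0\to\infty$ when $r=\infty$.*

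The condition $\Delta\to\infty$ of Lim (2024) is therefore not quite enough once $J$ is unrestricted. The next example shows that Theorem 1 fails for general functions of the fold means.

**Example 2.** Let $k=2$ and $T_1=1$. Let $Y_{0t}\sim\mathcal N(0,1)$ and $Y_{jt}=\mathbb 1\{j_t=j\}$, where $j_t$ is uniform on $\{1,\dots,J\}$ and all draws are independent. Assumptions 1, 3 and 4 hold on $[0,1]^J$. Give weight 1 to each control whose two fold means are zero, and weight 0 to the others. If $T_0\to\infty$ and $J/T_0\to\infty$, the pre-treatment residuals are asymptotically $\mathcal N(0,1)$, while the post-treatment residual is $\mathcal N(-1,1)$. The 5% test then rejects about 17% of the time. □

**Remark 1** (Scope)**.** The results concern panels that are stationary after the common time effect is removed. They do not cover the trending factors that Lim (2024) also considers. Under serial dependence we need the gaps between folds, and we do not claim that the power of $m$ is sharp. Theorem 2 describes a worst case with very many, rarely active controls.

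## A Proof of Lemmas

### A.1 Auxiliary Lemmas

In this subsection $\mathcal U$ is a finite set, and the $V_i$ are finitely many independent, centered, square-integrable random functions on $\mathcal U$. We use the following fact repeatedly: for nonrandom $R:\mathcal U\to\mathbb R$,
$$\mathbb E\max_{\mathcal U}\Big(R+\sum_ic_iV_i\Big)\ \text{ is nondecreasing in each }c_i\ge0.\tag{A.1}$$
Indeed, the expectation is convex in $c_i$, and by Jensen's inequality it is smallest at $c_i=0$.

**Lemma A.1** (One-sided contraction)**.** *Let $I_1,\dots,I_n$ be disjoint sets of indices. For $t\le n$ and $p\le P$, let $F_{tp}$ be a linear combination of $(V_i)_{i\in I_t}$ with nonrandom coefficients in $[0,1]$. Let $\varphi_t$ be an integrable random function on $\mathcal U$ determined by $(V_i)_{i\in I_t}$. Suppose that for some $w>0$, some nonrandom $a:\mathcal U\to\mathbb R$, and all $t,u,u'$,*
$$\varphi_t(u)-\varphi_t(u')\le\frac wP\sum_{p=1}^P\big(F_{tp}(u)-F_{tp}(u')\big)_++|a(u)-a(u')|.$$
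*Then*
$$\mathbb E\max_{\mathcal U}\sum_t(\varphi_t-\mathbb E\varphi_t)\le4w\,\mathbb E\max_{\mathcal U}\sum_iV_i+4\sqrt n\max_{\mathcal U}|a|.$$

*Proof.* Put $X_t:=\sum_{i\in I_t}V_i$, and let the $\epsilon_t$ be independent random signs. We claim that for every nonrandom $R$,
$$\mathbb E\max(R+\varphi_t-\mathbb E\varphi_t)\le\mathbb E\max(R+4wX_t+4\epsilon_ta).\tag{A.2}$$
Applying (A.2) for each $t$ in turn, conditionally on the other summands, bounds the left side of the lemma by $\mathbb E\max\sum_t(4wX_t+4\epsilon_ta)$. The lemma then follows from (A.1) and $\mathbb E|\sum_t\epsilon_t|\le\sqrt n$.

To prove (A.2), drop the subscript $t$. Let $\hat u$ be the maximizer on its left side, and let $\hat u'$ be a copy of $\hat u$ independent of everything else. The left side equals $\mathbb ER(\hat u)+\mathbb E[\varphi(\hat u)-\varphi(\hat u')]$. Write the right side as $\mathbb ER(\hat u)+\Gamma$. For a function $g$ on $\mathcal U$, write $\partial g:=g(\hat u)-g(\hat u')$. We must show that $\mathbb E\,\partial\varphi\le\Gamma$.

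By (A.1), the right side of (A.2) is at least each of $\max R$, $\mathbb E\max(R+4wF_p)$ and $\mathbb E\max(R+4\epsilon a)$. Restrict these maxima to $\{\hat u,\hat u'\}$, and note that $\mathbb EF_p(\hat u')=0$. This gives, respectively,
$$\Gamma\ge\mathbb E(\partial R)_-,\qquad\Gamma\ge\mathbb E(\partial R+4w\,\partial F_p)_+,\qquad\Gamma\ge\tfrac12\mathbb E|\partial R+4\epsilon\,\partial a|\ge2\,\mathbb E|\partial a|.$$
Adding the first two gives $4w\,\mathbb E(\partial F_p)_+\le2\Gamma$. Hence $\mathbb E\,\partial\varphi\le\Gamma/2+\Gamma/2$. □

The next lemma is a one-sided variant of a variance bound of Klein and Rio (2005).

**Lemma A.2.** *Suppose that $V_i(u)\le M$ and $\sum_i\mathbb EV_i(u)^2\le\nu$ for all $i,u$, where $M>0$. Let $Q:=\max_u\Phi_u\big((V_i(u))_i\big)$, where each $\Phi_u$ is nondecreasing and 1-Lipschitz in each coordinate. Then*
$$\operatorname{Var}Q\le4\nu+16M\,\mathbb E\max_{\mathcal U}\sum_iV_i.$$

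*Proof.* Let $\hat u$ be the maximizer, and let $Q_i'$ be $Q$ with $V_i$ replaced by an independent copy $V_i'$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) gives the first step of
$$\operatorname{Var}Q\le\sum_i\mathbb E(Q-Q_i')_+^2\le\sum_i\mathbb E\big(V_i(\hat u)-V_i'(\hat u)\big)_+^2\le2\,\mathbb E\max\sum_i(V_i)_+^2+2\nu.$$
Lemma A.1, with $\varphi_i=(V_i)_+^2$, $w=2M$ and $a=0$, bounds the last expectation by $\nu+8M\,\mathbb E\max\sum_iV_i$. □

Both lemmas extend to continuous random functions on a separable set, by taking increasing finite subsets and using monotone convergence and Fatou's lemma.

### A.2 A Single Fold

Put $b:=m+T_1$ and $a_0:=2T_1\Psi/\theta$, and suppose that $b\le\Delta/4$. Let $\mathcal N_1:=\{m+1,\dots,\Delta-b+1\}$, and let $\mathcal N_s$ be its translate to fold $s$. These sets have $n\ge\Delta/2$ elements each. We measure overfitting in fold $s$ by
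$$d_s(W):=\sup_{|a|\le a_0+1}\Big|\frac1n\sum_{t\in\mathcal N_s}(S_t(W)-a)_+-\mathbb E(S_1(W)-a)_+\Big|,$$
where the expectation treats $W$ as fixed.

**Lemma A.3.** *Suppose Assumptions 1 and 3 hold. Let $G:\mathcal W\to\mathbb R$ be nonrandom and continuous with compact sublevel sets, and let $\Delta^{-1/2}\le x\le1$. Call $W$ admissible if*
$$U_1(W)\ge-3x\qquad\text{and}\qquad U_1(W')\le x\ \text{ whenever }G(W')\le G(W).$$
*Then for all $y>0$,*
$$\mathbb P\big(d_1(W)>y\text{ for some admissible }W\big)\lesssim\frac1{\Delta x^2}+\frac{bx}y.$$
*The same holds with $-U_1$ in place of $U_1$.*

*Proof.* The last sentence follows by changing the sign of every $\xi_{\ell t}$, which leaves $d_1$ unchanged.

Index the innovations by $i=(\ell,\tau)$, with $1-m\le\tau\le\Delta$, and write $\Delta U_1=\sum_iV_i$, where
$$V_i(W):=\kappa_i\,\frac{(1,-W')\xi_i}{\sigma(W)},\qquad\kappa_{\ell\tau}:=\sum_{h:\,1\le\tau+h\le\Delta}\psi_{\ell h}.$$
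Young's convolution inequality gives $\sum_\tau\kappa_{\ell\tau}^2\le\Psi^2\Delta$. Hence $\sum_i\mathbb EV_i(W)^2\le\nu:=\Psi^2\Delta$ for all $W$. The statistics $S_t$ with $t\in\mathcal N_1$ involve only dates $1\le\tau\le\Delta-m$, for which $\kappa_{\ell\tau}=1$. Put $M:=2x\Delta$, so that $\nu\lesssim M^2$.

**Step 1:** We show that
$$\mathbb P\big(V_i(W)\ge M\text{ for some }i\text{ and some admissible }W\big)\le\frac{3\nu}{(x\Delta)^2}.\tag{A.3}$$

Let $\gamma_i:=\min\{G(W):V_i(W)\ge M\}$, with $\min\emptyset=\infty$. When $\gamma_i$ is finite, let $W_i$ attain it. Both depend on $\xi_i$ only. Order the indices by $\gamma_i$, breaking ties by a fixed order, and let $i_*$ be the first.

On the event in (A.3), $G(W_{i_*})\le G(W)$ for an admissible $W$. Hence $\sum_jV_j(W_{i_*})\le x\Delta$, and so $\sum_{j\ne i_*}V_j(W_{i_*})\le-x\Delta$.

Fix $i$ and condition on $\xi_i$, with $\gamma_i<\infty$. For $j\ne i$, let $\chi_j$ indicate that $j$ precedes $i$, and put $p_j:=\mathbb E\chi_j$ and $s_j^2:=\mathbb EV_j(W_i)^2$. The pairs $(V_j(W_i),\chi_j)$ are independent. Since $V_j(W_i)$ is centered, $|\mathbb E[V_j(W_i)(1-\chi_j)]|\le s_j\sqrt{p_j}$. Expand the square and use $2s_js_l\sqrt{p_jp_l}\le s_j^2p_l+s_l^2p_j$. With all indices different from $i$, this gives
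$$\mathbb E\Big[\prod_j(1-\chi_j)\Big(\sum_jV_j(W_i)\Big)^2\Big]\le\sum_js_j^2\Big[\prod_{l\ne j}(1-p_l)+\sum_{l\ne j}p_l\prod_{l'\ne j,l}(1-p_{l'})\Big].$$
The bracket on the right equals $\mathbb P(\sum_{l\ne j}\chi_l\le1)$. This is at most the conditional probability that $i$ is among the first three indices. Averaging over $\xi_i$ and summing over $i$ gives at most $3\nu$. Markov's inequality now proves (A.3).

**Step 2:** We confine the admissible weights to a nonrandom set.

Put $\delta_i:=\mathbb E(V_i-M)_+\le\mathbb EV_i^2/M$ and $\widetilde V_i:=\min(V_i,M)+\delta_i$. The $\widetilde V_i$ are centered, are bounded above by $M+\nu/M\lesssim M$, and have total variance at most $\nu$. Also $\sum_i\widetilde V_i\le\Delta U_1+\nu/M$.

Fix $z\ge M+2\nu/M$. For $\gamma\ge\min G$, define
$$R(\gamma):=\mathbb E\max_{\{G\le\gamma\}}\sum_i\widetilde V_i,\qquad\gamma^*:=\inf\{\gamma:R(\gamma)\ge z\}.$$
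By compactness and dominated convergence, $R$ is finite, nondecreasing and right-continuous. Thus $R(\gamma^*)\ge z$ if $\gamma^*<\infty$.

If an admissible $W$ has $G(W)\ge\gamma^*$, then
$$\max_{\{G\le\gamma^*\}}\sum_i\widetilde V_i\le x\Delta+\nu/M\le R(\gamma^*)/2.$$
By Lemma A.2 and Chebyshev's inequality, this has probability $\lesssim(\nu+MR(\gamma^*))/R(\gamma^*)^2\lesssim M/z$. Otherwise every admissible $W$ lies in $\mathcal A:=\{G<\gamma^*\}$. We may assume that $\mathcal A$ is nonempty, and monotone convergence gives
$$\mathbb E\sup_{\mathcal A}\sum_i\widetilde V_i\le z.\tag{A.4}$$

**Step 3:** We bound the truncated statistics on $\mathcal A$.

For $t\in\mathcal N_1$ and $0\le p<T_1$, define
$$F_{tp}^\pm:=\frac1\Psi\sum_{\ell,h}(\psi_{\ell h})_\pm\widetilde V_{\ell,t+p-h},\qquad\widetilde S_t:=\Psi\sum_p|F_{tp}^+-F_{tp}^-|,\qquad L_t:=\Psi\sum_p(F_{tp}^++F_{tp}^-).$$
On the index set $\{(W,a):W\in\mathcal A,\ |a|\le a_0+1\}$, put $\varphi_t^\pm:=L_t\pm(\widetilde S_t-a)_+$. Each $\varphi_t^\pm$ is nondecreasing and $2\Psi$-Lipschitz in each of its $2T_1$ arguments $F_{tp}^+,F_{tp}^-$, and is 1-Lipschitz in $a$. Lemma A.1 therefore applies, with $w=4T_1\Psi$, within each residue class of $t$ modulo $b$.

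Every $\widetilde V_i$ has a coefficient in $[0,T_1\Psi]$ in $\sum_tL_t$. Hence, for some $c_i\in[0,T_1\Psi]$,
$$\Phi^\pm:=T_1\Psi\sum_i\widetilde V_i\pm\sum_t\big\{(\widetilde S_t-a)_+-\mathbb E(\widetilde S_t-a)_+\big\}=\sum_t(\varphi_t^\pm-\mathbb E\varphi_t^\pm)+\sum_ic_i\widetilde V_i.$$
By Lemma A.1, (A.1) and (A.4), $\mathbb E\sup\Phi^\pm\lesssim b(z+\sqrt\Delta)\lesssim bz$.

Moreover, $\Phi^\pm$ is nondecreasing and $2T_1\Psi$-Lipschitz in each $\widetilde V_i$. Lemma A.2 gives $\operatorname{Var}\sup\Phi^\pm\lesssim Mz$. Therefore $\sup\Phi^\pm\lesssim bz$ outside an event of probability $\lesssim M/z$.

**Step 4:** We conclude.

Exclude the exceptional events of Steps 1–3, and let $W$ be admissible. Then $W\in\mathcal A$ and $\widetilde V_i(W)=V_i(W)+\delta_i(W)$ for all $i$. In particular, $\sum_i\widetilde V_i(W)\ge-3x\Delta$. The bounds on $\Phi^+$ and $\Phi^-$ give, uniformly in $a$,
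$$\Big|\sum_t\big\{(\widetilde S_t(W)-a)_+-\mathbb E(\widetilde S_t(W)-a)_+\big\}\Big|\lesssim bz.$$

For the dates involved, $\delta_{\ell\tau}$ does not depend on $\tau$, and $\sum_\ell\delta_{\ell\tau}\le1/M\le x$. Thus $|\widetilde S_t-S_t|\le T_1\Psi x$ at our $W$. Since $\mathbb E|\widetilde V_i-V_i|\le2\delta_i$, we also have $\mathbb E|\widetilde S_t-S_t|\le2T_1\Psi x$ at every fixed weight vector. It follows that $d_1(W)\le Cbz/\Delta$.

Take $z=y\Delta/(Cb)$. If this is less than $M+2\nu/M$, then $bx/y\gtrsim1$ and the lemma is trivial. Otherwise the exceptional events have total probability $\lesssim1/(\Delta x^2)+bx/y$. □

## B Proof of Theorems

### B.1 Proof of Theorem 1

We may assume that $b\omega\le1/4$, since (3.2) is otherwise trivial. Then $b\le\Delta/4$.

For $\vartheta=(W,c)\in\mathcal W\times\mathbb R$, define
$$\beta(\vartheta):=\frac{c-\mu(W)}{\sigma(W)},\qquad\rho_s(\vartheta):=\bar e^s(W)-c=\sigma(W)\big(U_s(W)-\beta(\vartheta)\big),\qquad g_s:=kf+\sum_{s'\ne s}\rho_{s'}^2.$$
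The point $\hat\vartheta:=(\widehat W,\bar e(\widehat W))$ minimizes $g_s+\rho_s^2$ for every $s$, and $\sum_s\rho_s(\hat\vartheta)=0$. The function $g_s$ is independent of fold $s$. Write $\hat\beta:=\beta(\hat\vartheta)$. Steps 1–3 prove that
$$\mathbb E\min\{1,|\hat\beta|\}\lesssim\omega,\qquad\mathbb E\min\big\{1,d_s(\widehat W)^{1/2}\big\}\lesssim\sqrt{b\omega}.\tag{B.1}$$

It suffices to prove (B.1) with $f+\eta\|W\|^2$ in place of $f$. Indeed, the corresponding minimizer converges to $\widehat W$ as $\eta\downarrow0$, and $\beta$ and $d_s$ are continuous. We therefore assume that $f$ is strictly convex with compact sublevel sets. Since $k\ge2$, so is $g_s$.

**Step 1:** We show that
$$\rho_s(\hat\vartheta)\le0\ \text{ and }\ g_s(\vartheta)\le g_s(\hat\vartheta)\quad\Longrightarrow\quad\rho_s(\vartheta)\le0,\tag{B.2}$$
and likewise for $-\rho_s$.

Suppose instead that $\rho_s(\vartheta)>0$. In the direction from $\hat\vartheta$ to $\vartheta$, the one-sided derivative of $g_s$ is negative, by strict convexity. That of $\rho_s^2$ is nonpositive, because $\rho_s$ is affine. This contradicts the optimality of $\hat\vartheta$.

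**Step 2:** We bound the fitted intercept and fold means.

Fix $x\in[\omega,1]$. For each $s$, choose three reference points as measurable functions of the other folds:

- $\vartheta_s^-$ minimizes $g_s$ over $\{\beta\le-x\}$;
- $\vartheta_s^+$ minimizes $g_s$ over $\{\beta\ge x\}$;
- $\vartheta_s^\circ$ minimizes $g_s+\sigma^2(x+|\beta|)^2$.

Let $E_x$ be the event that, for every $s$, $|U_s|<x$ at the weights of these three points. By independence and (3.1), $\mathbb P(E_x^c)\le3(\omega/x)^2$. We work on $E_x$.

Suppose that $\hat\beta\le-x$, and choose $s$ with $\rho_s(\hat\vartheta)\le0$. Then $g_s(\vartheta_s^-)\le g_s(\hat\vartheta)$, so (B.2) gives $U_s\le\beta\le-x$ at $\vartheta_s^-$. This contradicts $E_x$. The case $\hat\beta\ge x$ is symmetric. Hence $|\hat\beta|<x$, and integrating over $x$ gives the first half of (B.1).

Next, for every $s$,
$$(g_s+\rho_s^2)(\hat\vartheta)\le(g_s+\rho_s^2)(\vartheta_s^\circ)\le\big(g_s+\sigma^2(x+|\beta|)^2\big)(\vartheta_s^\circ)\le\big(g_s+\sigma^2(x+|\beta|)^2\big)(\hat\vartheta).$$
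Thus $|U_s(\widehat W)-\hat\beta|\le x+|\hat\beta|$, and so $|U_s(\widehat W)|\le3x$.

**Step 3:** We apply Lemma A.3 to fold $s$, conditionally on the other folds, with
$$G(W):=\min\{g_s(W,c):|\beta(W,c)|\le x\}.$$
This function is continuous, and $G\ge kf$, so its sublevel sets are compact.

On $E_x$ we have $G(\widehat W)\le g_s(\hat\vartheta)$. If $G(W')\le G(\widehat W)$, there is therefore a $c$ with $|\beta(W',c)|\le x$ and $g_s(W',c)\le g_s(\hat\vartheta)$. When $\rho_s(\hat\vartheta)\le0$, (B.2) gives $U_s(W')\le x$, so $\widehat W$ is admissible for $U_s$. When $\rho_s(\hat\vartheta)\ge0$, it is likewise admissible for $-U_s$. Since $\omega^2\ge1/\Delta$,
$$\mathbb P\big(d_s(\widehat W)>y\big)\lesssim(\omega/x)^2+bx/y.$$
For $b\omega\le y\le1$, take $x=\omega(y/(b\omega))^{1/3}\in[\omega,1]$. The bound becomes $(b\omega/y)^{2/3}$. Integrating against $d\sqrt y$ gives the second half of (B.1).

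**Step 4:** We pass from (B.1) to the $p$-value.

Let $H(a)$ be $\mathbb P(S_1(W)\ge a)$ evaluated at $W=\widehat W$. This function is $D$-Lipschitz. Since $\mathbb ES_1(W)\le T_1\Psi$, we also have $H(a_0)\le\theta/2$.

Let $\widehat H_s$ be the empirical counterpart of $H$ over $t\in\mathcal N_s$, and let $\widehat H:=k^{-1}\sum_s\widehat H_s$. The integral of $\widehat H_s-H$ over any subinterval of $[-1,a_0+1]$ is at most $2d_s(\widehat W)$ in absolute value. By monotonicity, for every $0<\tau\le1$,
$$\sup_{a\le a_0}|\widehat H_s(a)-H(a)|\le D\tau+2d_s(\widehat W)/\tau.$$
The left side is therefore $\lesssim\min\{1,d_s(\widehat W)^{1/2}\}$. Define the $\mathcal F$-measurable variable
$$\varepsilon:=\sup_{a\le a_0}|\widehat H(a)-H(a)|+\min\{1,2DT_1|\hat\beta|\}+(1-kn/T).$$
Since $1-kn/T\lesssim b/\Delta\le b\omega^2$, (B.1) gives $\mathbb E\varepsilon\lesssim\sqrt{b\omega}$.

Let $S_*:=S_{T_0+1}(\widehat W)$. The post-treatment sample is independent of $\mathcal F$, so $H(S_*)$ is uniform on $[0,1]$ given $\mathcal F$. For every window that does not wrap around, $|\widehat S_t/\sigma(\widehat W)-S_t(\widehat W)|\le T_1|\hat\beta|$. Hence
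$$\widehat H(S_*+2T_1|\hat\beta|)-(1-kn/T)\le\widehat p\le\widehat H(S_*-2T_1|\hat\beta|)+(1-kn/T).$$

Suppose that $\varepsilon\le\theta/2$. Using $\widehat H(a)\le\widehat H(\min(a,a_0))$, we get $\widehat p\le\max\{H(S_*),\theta/2\}+\varepsilon$. The test thus rejects if $H(S_*)\le\theta-\varepsilon$. If instead $H(S_*)>\theta+\varepsilon$, then $S_*+2T_1|\hat\beta|\le a_0$, and so $\widehat p\ge H(S_*)-\varepsilon>\theta$.

Therefore $|\mathbb P(\widehat p\le\theta\mid\mathcal F)-\theta|$ is at most $\varepsilon$ when $\varepsilon\le\theta/2$, and at most $2\varepsilon/\theta$ always. Taking expectations proves (3.2). □

### B.2 Proof of Theorem 2

Write $\omega:=\omega_r$, and let $q>0$ be the $1-\theta/2$ quantile of $\mathcal N(0,1)$.

**Step 1:** We construct the law.

Draw independently $\zeta_t\sim\mathcal N(0,1)$, $\chi_t\sim\text{Bernoulli}(1/T_0)$ and $j_t$ uniform on $\{1,\dots,J\}$. For an interval $I$, a number $A>0$ and $J\ge e^A$, set
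$$Y_{0t}:=\zeta_t-T_0^{1/r}\chi_t,\qquad Y_{jt}:=A\,\mathbb 1\{j_t=j,\ Y_{0t}\in I\}.$$
Then $e_t(W)=Y_{0t}-AW_{j_t}\mathbb 1\{Y_{0t}\in I\}$.

For $W\in\mathcal W$, convexity gives $\mathbb E\exp(AW_{j_t})\le1+e^A/J\le2$. The $r$th moment of $Y_{0t}$, or its exponential moment if $r=\infty$, is bounded uniformly in $T_0$. The density of $e_t(W)$ is at most $2/\sqrt{2\pi}<1$, so $1/12\le\sigma^2(W)\lesssim1$. Assumptions 3 and 4 therefore hold with constants depending only on $r$.

**Step 2:** We compute the estimator.

Call period $t$ *marked* if $Y_{0t}\in I$. Let $n_s$ be the number of marked periods in fold $s$, let $y_s$ be the mean of $Y_{0t}$ over that fold, and put $y_*:=-\min_sy_s$.

Suppose that all $n_s\ge1$ and that $j_1,\dots,j_T$ are distinct. Nonnegative weights can then lower each fold mean by any amount, and cannot raise it. The nonnegative $W$ of smallest norm that equalizes the fold means lowers them all to $-y_*$. It has
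$$AW_{j_t}=w_s:=\Delta(y_s+y_*)/n_s$$
for the marked periods $t$ of fold $s$, and its other coordinates are zero. It belongs to $\mathcal W$ if $\Delta\sum_s(y_s+y_*)\le A$. Its residuals are
$$Y_{0t}-w_s\mathbb 1\{Y_{0t}\in I\}+y_*\ \text{ in fold }s,\qquad Y_{0T}+y_*\ \text{ after treatment}.\tag{B.3}$$

Let $\mathcal R$ be the event that all $n_s\ge1$ and that the test based on (B.3) rejects. Its probability does not depend on $A$ or $J$. The ridge solution converges to the minimum-norm solution as $\Lambda\downarrow0$, and ties with the post-treatment statistic have probability zero. Taking $A$ large, then $J$ large, and then $\Lambda$ small therefore makes $\mathbb P(\widehat p\le\theta)$ exceed any given number below $\mathbb P(\mathcal R)$. It remains to bound $\mathbb P(\mathcal R)$ from below.

**Step 3:** We record two facts. For some absolute $c_0>0$ and every $s$,
$$\mathbb E\max_{s'}y_{s'}^2\lesssim\omega^2,\qquad\mathbb P\Big(y_s\ge0,\ \min_{s'\ne s}y_{s'}\le-\omega/2\Big)\ge c_0.\tag{B.4}$$

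The first follows from the usual bound for Gaussian maxima and $\mathbb E(\sum_{t\le T_0}\chi_t)^2\le2$.

In the second, the two events are independent, and $\mathbb P(y_s\ge0)\ge\frac12(1-1/k)\ge\frac14$. If $\sqrt{\log k/\Delta}\ge\omega/2$, we use that $(k-1)\mathbb P(\zeta_1\le-\sqrt{\log k})$ is bounded away from zero for $k\ge2$. Otherwise $T_0^{1/r}/\Delta\ge\omega/2$. With probability at least $1-e^{-1/2}$, another fold contains a period with $\chi_t=1$. The first such fold has a nonpositive Gaussian mean with probability $1/2$.

**Step 4:** We treat the case $\omega\le\omega_0$, where $\omega_0>0$ is a sufficiently small constant.

Put $h:=\sqrt\omega/2$ and $I:=(q,q+h]$. Then $\pi:=\mathbb P(Y_{0t}\in I)$ satisfies $h\lesssim\pi\le h/2$. Let $E$ be the event that $\Delta\pi/2\le n_s\le2\Delta\pi$ and $w_s\le q$ for all $s$.

By Chernoff's bound, the conditions on $n_s$ fail with probability at most $2ke^{-\Delta\pi/8}$. This is $\lesssim\omega$, because $\Delta\pi\gtrsim\omega^{-3/2}\log k$. When they hold, $w_s\le4\max_{s'}|y_{s'}|/\pi$. By (B.4) and Markov's inequality, $\mathbb P(E^c)\lesssim\omega+\omega^2/\pi^2\lesssim\omega$.

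On $E$, subtracting $w_s$ does not increase the absolute value of a marked $Y_{0t}$. If also $y_s+y_*\ge\omega/2=2h^2$, then $w_s\ge2h$, and every marked value in fold $s$ moves into $(0,q-h]$. The fraction of pre-treatment values moved in this way is at least
$$B:=\mathbb 1_E\,\frac\pi{2k}\sum_s\mathbb 1\{y_s+y_*\ge\omega/2\}\le h.$$
By (B.4), $\mathbb EB\gtrsim h$.

Let $H(x):=\mathbb P(|Y_{0t}|\ge x)$. This function is 1-Lipschitz, $|H(q)-\theta|\le1/T_0$, and $H(q-h)>H(q)+c_1h$ for a constant $c_1\in(0,1)$. Let $\kappa$ be the uniform distance between $H$ and its empirical counterpart on the pre-treatment sample. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\kappa\lesssim T_0^{-1/2}\lesssim\omega$.

Suppose that $E$ holds and that
$$H(|Y_{0T}|)\le\theta+c_1B-\kappa-2|y_*|-2/T_0.$$
Then $x:=|Y_{0T}|-2|y_*|$ has $H(x)\le H(q)+c_1h$, so $x>q-h$. For such $x$, the fraction of pre-treatment periods with $|Y_{0t}-w_s\mathbb 1\{Y_{0t}\in I\}|\ge x$ is at most
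$$H(\min(x,q))+\kappa-B.$$
Indeed, the moved values exceeded $\min(x,q)$ before the move and lie below it afterwards. The $p$-value based on (B.3) exceeds this bound by at most $1/T_0$. If $x\le q$, it is therefore at most $\theta$. If $x>q$, it is at most $\theta$ when $B\ge\kappa+2/T_0$. When $B<\kappa+2/T_0$, we use instead the bound $H(x)+\kappa+1/T_0$, which holds because no absolute value increased. In all three cases the test rejects under the stronger condition
$$H(|Y_{0T}|)\le\theta+c_1B-2\kappa-2|y_*|-3/T_0.$$

The variable $H(|Y_{0T}|)$ is uniform and independent of the pre-treatment sample. For small $\omega_0$ we conclude that
$$\mathbb P(\mathcal R)\ge\theta+c_1\mathbb EB-C\omega\ge\theta+c\sqrt\omega.$$

**Step 5:** We treat the case $\omega>\omega_0$.

Take $I=\mathbb R$, so that the pre-treatment residuals in (B.3) are $Y_{0t}-y_s$. By (B.4), $y_*\ge\omega_0/2$ with probability at least $c_0$. Since $\mathbb P(|\zeta_T+y|\ge q)$ is strictly increasing in $|y|$, there is a constant $c_2>0$ with $\mathbb P(|\zeta_T+y_*|\ge q)\ge\theta+2c_2$. Put $q':=q+c_2$.

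Consider any sequence with $T_0\to\infty$ and $\omega>\omega_0$. Along it, $k\to\infty$. The folds are i.i.d., and each contains a period with $\chi_t=1$ with probability at most $1/k$. In the absence of such a period, the residuals are $\mathcal N(0,1-1/\Delta)$. By Chebyshev's inequality, the fraction of pre-treatment residuals of absolute value at least $q'$ is at most $\mathbb P(|\zeta_1|\ge q')+o_p(1)$, and $\mathbb P(|\zeta_1|\ge q')<\theta$. Hence
$$\mathbb P(\mathcal R)\ge\mathbb P(|\zeta_T+y_*|\ge q')-o(1)\ge\theta+c_2-o(1).$$
The sequence was arbitrary, so $\mathbb P(\mathcal R)\ge\theta+c_2/2$ whenever $T_0\ge T_*$, for some constant $T_*$. □

## C Proof of Corollaries

### C.1 Proof of Corollary 3.1

The proof of Lemma A.3 shows that $\operatorname{Var}U_1(W)\le\Psi^2/\Delta$. By Chebyshev's inequality, (3.1) holds with $\omega=\Psi\sqrt{k/\Delta}$. This gives the first claim.

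For the second, split $\Delta U_1(W)$ by residue classes of $t$ modulo $m+1$. This gives $m+1$ sums, each of at most $\Delta$ independent centered terms satisfying Assumption 4. Any such sum $\Sigma$ obeys
$$\mathbb P(|\Sigma|\ge\Delta y)\le2e^{-c\Delta y^2}+C\Delta(\Delta y)^{-r},\qquad0<y\le1.$$
For $r<\infty$, this is the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8). For $r=\infty$, it is Bernstein's inequality, and the last term is absent.

Take $\omega=C_1(m+1)^{3/2}\omega_r$. For $x\in[\omega,1]$, put $y:=x/(m+1)$ and $u:=\sqrt{m+1}\,x/\omega\ge1$, so that $y=C_1u\,\omega_r$. Since $k\ge2$ and $k\Delta\le T_0$, a large enough $C_1$ gives
$$k\,\mathbb P(|U_1(W)|\ge x)\le(m+1)\big(2k^{1-cC_1^2u^2}+C(C_1u)^{-r}\big)\le\frac{m+1}{u^2}=\frac{\omega^2}{x^2}.$$
Now apply Theorem 1. □

### C.2 Proof of Corollary 3.2

The order of the supremum follows from Corollary 3.1 and Theorem 2. It therefore vanishes if and only if $\omega_r\to0$. For $r<\infty$, this is equivalent to $\Delta/T_0^{1/r}\to\infty$, because $\log k\lesssim T_0^{1/r}$. For $r=\infty$, it is equivalent to $\Delta/\log k\to\infty$. Since $k\ge2$ and $\log T_0=\log k+\log\Delta$, this holds if and only if $\Delta/\log T_0\to\infty$. □
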